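# Optimal Mean Estimation for Random Vectors with Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the mean of a random vector, with probability $1-\delta$ and in an arbitrary norm, when its one-dimensional marginals have only a bounded moment of order $p\in(1,2)$. The best leading constant is known for scalars. For vectors, it was not known whether that constant survives, or what replaces it. We give the exact constant in every finite-dimensional normed space as a variational formula, and show that it strictly exceeds the scalar one in Euclidean spaces of large dimension. We also find the smallest constant that is valid for all norms. It is determined by a two-parameter exponential inequality, and its ratio to the scalar constant tends to $2$ as $p\downarrow1$. A single estimator attains it: the mean of a penalized KL projection of the empirical distribution. The guarantee is non-asymptotic, with an overhead linear in the dimension. Its proof rests on a new deviation inequality for a projection whose dual is infinite-dimensional.

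## 1 Introduction

Financial returns and insurance claims are often modelled as having a mean but no variance. An investor who values a whole family of portfolios needs one vector of expected returns that is accurate for all of them. This is mean estimation in a norm, whose dual ball is the family of portfolios (see [17, 4] for general and $\ell_p$ norms). Let $p\in(1,2)$ be the order of the available moment, and let $q=p/(p-1)$. With $n$ scalar samples, the best error at confidence $1-\delta$ is of order $(\log(1/\delta)/n)^{1/q}$ [6, 12]. In Euclidean dimension $d\le n$, it is of order $((d+\log(1/\delta))/n)^{1/q}$ [9].

The leading constant matters, since its $q$-th power multiplies the number of samples needed. For scalars with finite variance, it equals the Gaussian constant [7, 15]. The scalar constant for $p<2$ appears in [16, 5]; see also [19] for a convex-analytic treatment of optimality. A scalar estimator can be lifted to vectors by running it in many directions and taking the centre of the surviving candidates. This costs a geometric factor of up to $\sqrt2$ in Euclidean space, and up to $2$ in general. Gupta, Hopkins and Price [13] asked whether the loss is necessary, and reduced it for $p=2$. In that case it can be removed in every fixed Euclidean dimension (see [22] and the work cited there). To our knowledge, the question has remained open for every $p<2$.

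In this paper we answer it. Let $E=(\mathbb R^d,\|\cdot\|)$, and let $U$ be the unit ball of the dual norm. For a finite measure $\kappa$ on $E$, set
$$m(\kappa)=\int x\,d\kappa,\qquad M(\kappa)=\sup_{u\in U}\int|\langle u,x\rangle|^p\,d\kappa .$$
Let $\mathcal L$ be the class of probability measures $P$ with $M(P)\le1$. A moment bound $B$ in place of $1$ multiplies all errors by $B^{1/p}$. Let $R_E(n,\delta)$ be the infimum of the $\rho$ for which some estimator satisfies $P^n(\|\hat\mu-m(P)\|>\rho)\le\delta$ for all $P\in\mathcal L$.

**Contributions:** Define $\Phi(c)=p^{1/p}q^{1/q}c^{1/p}$ and
$$c_p=\max_{t>0}\frac{\sqrt{1+t^2}-1}{t^p},$$
$$C_p=\min\Big\{\alpha+\beta:\ \alpha,\beta\ge0,\ \ e^{t-\beta|t|^p}\le1+t+\alpha|t|^p\ \ \forall t\in\mathbb R\Big\}.\tag{1}$$
We prove that $R_E(n,\delta)\sim K(E)(\log(1/\delta)/n)^{1/q}$ as $\delta\to0$ and $\log(1/\delta)/n\to0$, with $K(E)$ defined in Section 3. Moreover, for all large $d$,
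$$\Phi(c_p)=K(\mathbb R)\;<\;K(\ell_2^d)\;\le\;\sup_EK(E)=\Phi(C_p).$$
Thus a loss is unavoidable when the variance is infinite, and its worst-case size is exactly $(C_p/c_p)^{1/p}$. At $p=2$ the two constants coincide, by Delyon's inequality $e^{t-t^2/6}\le1+t+t^2/3$ [10]. We claim nothing new for $p=2$ or for scalars.

*Key contribution:* We construct an estimator whose error, in every norm and for every $n$, is at most
$$(1+\xi)\,\Phi(C_p)\Big(\frac{\log(1/\delta)+O_{p,\xi}(d)}{n}\Big)^{1/q}.$$
The method comes from the work of Agrawal, Koolen and Juneja on bandits with tail-risk objectives [1], which builds on [2]. They project the empirical distribution in KL onto a moment class. They then write the dual objective as the logarithm of a product with mean at most one, and mix these products over the dual variables.

Their mixture pays for each dual coordinate. Here there is one moment constraint for every $u\in U$, so that payment would be infinite. We first replace the dual variable by a bounded number of random cosines with $p$-stable frequencies. This step adapts Gaussian rounding [11] and random features [21], and the mixture is then analysed in the PAC-Bayesian manner of [8]. Reweighting a sample to control its moments is a standard device in robust statistics (see [18] and its references).

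## 2 Background

Throughout, $1<p<2$, $L=\log(1/\delta)$ and $r=L/n$. For $T\subset E$, let $\operatorname{rad}T=\inf_z\sup_{x\in T}\|x-z\|$.

**KL divergence:** For finitely supported measures of arbitrary total mass, put
$$\mathrm{KL}(\eta,\kappa)=\sum_x\Big(\eta_x\log\frac{\eta_x}{\kappa_x}-\eta_x+\kappa_x\Big).$$
Each summand is non-negative, and for probability measures this is the usual divergence. It is positively homogeneous and subadditive in the pair $(\eta,\kappa)$. For a positive function $g$, the inequality $\mathrm{KL}(\eta,g\kappa)\ge0$ reads
$$\mathrm{KL}(\eta,\kappa)\ge\int\log g\,d\eta-\int(g-1)\,d\kappa.\tag{2}$$

**The scalar constant:** Define $\theta>0$ by $\cosh\theta=1/(p-1)$, and write $H=\cosh\theta$ and $S=\sinh\theta$. Differentiation shows that the maximum defining $c_p$ is attained at $t=S$. Hence
$$c_pS^p=H-1,\qquad p=(H+1)/H.\tag{3}$$
For $c,B,D>0$, the weighted AM–GM inequality gives
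$$D+cB\ge\Phi(c)B^{1/p}D^{1/q},\qquad \min_{s>0}\frac{D+cs^p}{s}=\Phi(c)D^{1/q}.\tag{4}$$
The minimum is attained at $s^p=D/((p-1)c)$.

**The vector constant:** The pair $(1,1)$ is feasible in (1). For $|t|\le1$, use $e^t\le1+t+t^2$. For $|t|>1$, the left side is at most $1$ and the right side is at least $1$. The feasible set is closed, so the minimum is attained and $C_p\le2$.

Fix a minimizer $(\alpha,\beta)$. Letting $t\to\pm\infty$ shows that $\alpha,\beta>0$. Set
$$h(t)=1+t+\alpha|t|^p,\qquad h_0=\min_th(t)>0 .$$

## 3 Lower bound

Suppose that the data resemble a measure $\eta$. Every distribution within divergence $r$ of $\eta$ is then plausible at level $\delta$, and the estimate has to be near all of their means. This leads to the definition
$$K(E)=\sup\Big\{\operatorname{rad}\{m(\kappa_1),\dots,m(\kappa_J)\}:\ M(\kappa_j)\le1,\ \mathrm{KL}(\eta,\kappa_j)\le1\ \ \forall j\Big\}.$$
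The supremum is over $J$ and over finitely supported measures $\eta,\kappa_1,\dots,\kappa_J$ of any mass. Multiplying masses by $1/D$ and positions by $(D/B)^{1/p}$ shows that
$$M(\kappa_j)\le B,\ \ \mathrm{KL}(\eta,\kappa_j)\le D\ \ \forall j\quad\Longrightarrow\quad\operatorname{rad}\{m(\kappa_j)\}_j\le K(E)B^{1/p}D^{1/q}.\tag{5}$$

**Theorem 3.1.** *For every $E$, $R_E(n,\delta)/r^{1/q}\to K(E)$ as $\delta\to0$ and $r\to0$, at any relative speed.*

The proof is in Appendix A. Describing minimax error through KL neighbourhoods is classical in large-deviation efficiency [20, 14]. The main work lies in evaluating $K(E)$.

**Understanding the lower bound:** On the line, two alternatives determine the radius. In higher dimension many alternatives can compete, each moving the mean in its own direction.

**Theorem 3.2.**

*(a) $K(E)\ge K(\mathbb R)=\Phi(c_p)$ for every $E$.*

*(b) $K(\ell_q^d)\ge(1-2d^{-1/q})\,\Phi(C_p)$.*

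*(c) There is $d_0(p)$ such that $K(\ell_2^d)>\Phi(c_p)$ for all $d\ge d_0(p)$.*

For (b), a separation argument turns the failure of the inequality in (1) into a pair of scalar measures. We place one of them on every coordinate axis, and swap in the other on a single axis. In Euclidean space this construction has large moments in diagonal directions, so (c) needs another idea. We start from the uniform measure on a cube, which asymptotically ties with the scalar constant, and perturb it. Appendix B has the proofs.

## 4 The algorithm

The algorithm takes samples $X_1,\dots,X_n$ and a scale $s>0$.

**Projection rule:** For $w\in(0,\infty)^n$, let $\kappa_w=\frac1n\sum_iw_i\delta_{X_i}$. Compute
$$\hat w=\arg\min_w\ \frac1n\sum_{i=1}^n(w_i-1-\log w_i)+\beta s^pM(\kappa_w).\tag{6}$$
For distinct samples, the first term is the KL divergence from the empirical distribution to $\kappa_w$.

**Recommendation rule:** Output $\hat\mu=\frac1n\sum_i\hat w_iX_i$.

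Let $\mathcal A$ be the set of finite convex combinations of the functions $x\mapsto\beta s^p|\langle u,x\rangle|^p$, $u\in U$. These are the dual variables of (6).

**Proposition 4.1.** *The sum $\sum_i\log(1+A(X_i))$ has a maximizer $\hat A\in\mathcal A$, and the unique solution of (6) is $\hat w_i=1/(1+\hat A(X_i))$. Moreover, for every $v\in U$,*
$$ns\langle v,\hat\mu\rangle\le\sum_{i=1}^n\log\big(h(s\langle v,X_i\rangle)+\min\{\hat A(X_i),3\}\big).$$

### 4.1 Theoretical guarantees

**Theorem 4.2.** *There is a constant $b$, depending only on $p$, with the following property. For $\xi,\delta\in(0,1)$, let*
$$L_\xi=\log(1/\delta)+b\,d\,\xi^{-2}\log(2/\xi),\qquad s^p=\frac{L_\xi}{(p-1)C_p\,n}.$$
*Then for every $E$, $n$ and $P\in\mathcal L$, with probability at least $1-\delta$,*
$$\|\hat\mu-m(P)\|\le\frac{1+9\xi}{1-\xi}\,\Phi(C_p)\Big(\frac{L_\xi}{n}\Big)^{1/q}.$$

Since $\hat A$ depends on the data, we need a deviation inequality that is uniform over $\mathcal A$.

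**Proposition 4.3.** *There is a constant $b'$, depending only on $p$, with the following property. Fix $P\in\mathcal L$, $v\in U$, $s>0$ and $\xi,\delta\in(0,1)$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies*
$$\begin{aligned}\sum_{i=1}^n\log\big(h(s\langle v,X_i\rangle)+\min\{A(X_i),3\}\big)\le{}& ns\langle v,m(P)\rangle+(1+9\xi)C_p\,ns^p\\&+\log(1/\delta)+b'd\,\xi^{-2}\log(2/\xi).\end{aligned}$$

Both propositions are proved in Appendix C.

*Proof of Theorem 4.2.* Let $V\subset U$ be a $\xi$-net of $U$ in the dual norm, with $|V|\le(3/\xi)^d$. Apply Proposition 4.3 to each $v\in V$ at level $\delta/|V|$, and combine it with Proposition 4.1. For $b=b'+2$, with probability at least $1-\delta$,
$$(1-\xi)\|\hat\mu-m(P)\|\le\max_{v\in V}\langle v,\hat\mu-m(P)\rangle\le(1+9\xi)\,\frac{L_\xi/n+C_ps^p}{s}.$$
The claim follows from (4). ∎

**Corollary 4.4.** *We have $\sup_EK(E)=\lim_{d\to\infty}K(\ell_q^d)=\Phi(C_p)$. The ratio $\Phi(C_p)/\Phi(c_p)$ exceeds $1$ for every $p\in(1,2)$, and tends to $2$ as $p\downarrow1$.*

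*Proof.* Theorems 3.1 and 4.2 give $K(E)\le\Phi(C_p)$. Parts (b) and (c) of Theorem 3.2 then give the equality and the strict gap.

As $p\downarrow1$, (3) gives $c_p\to1$. Any limit point of the pairs $(\alpha,\beta)$ satisfies the inequality in (1) with $p=1$. Letting $t\to-\infty$ forces $\alpha\ge1$, and letting $t\to\infty$ forces $\beta\ge1$. Since $C_p\le2$, we get $C_p\to2$. ∎

For illustration, take $p=3/2$, so that $c_p=3^{-3/4}\approx0.439$. An approximate evaluation of (1), not used in any proof, gives $C_p\approx0.627$. The worst-case error is then about 27% larger than for scalars, which doubles the required sample size.

### 4.2 The centred-moment problem

Theorem 3.1 holds with the same $K(E)$ if the moment bound is imposed on $X-m(P)$. The distributions in our lower bound have means tending to zero, so their centred moments are at most $1+o(1)$.

For the upper bound, spend $\lceil n\sqrt r\rceil=o(n)$ samples on a coordinatewise median of means. From $n_0$ samples, its error is $O((L/n_0)^{1/q})$ with probability at least $1-\delta/2$ [6], and here this is $o(1)$. After subtracting this pilot estimate, the remaining samples have $M\le1+o(1)$. Apply Theorem 3.1 to them at level $\delta/2$.

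**Conclusion:** Without a variance, vectors are strictly harder than scalars at the level of the leading constant. A KL projection attains the best constant available across norms. For a particular norm, including the Euclidean one, our exact answer is variational rather than in closed form. We assume that $p$ and the moment bound are known, and we do not claim that (6) can be solved in polynomial time.

## References

1. S. Agrawal, W. M. Koolen, S. Juneja. Optimal best-arm identification methods for tail-risk measures. NeurIPS, 2021.
2. S. Agrawal, S. Juneja, P. Glynn. Optimal δ-correct best-arm selection for heavy-tailed distributions. ALT, 2020.
3. R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. IEEE Trans. Inf. Theory, 2020.
4. I. Aden-Ali, Y. Cherapanamjeri, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176.
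5. S. Bhatt, G. Fang, P. Li, G. Samorodnitsky. Nearly optimal Catoni's M-estimator for infinite variance. ICML, 2022.
6. S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. IEEE Trans. Inf. Theory, 2013.
7. O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré, 2012.
8. O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
9. Y. Cherapanamjeri, N. Tripuraneni, P. Bartlett, M. Jordan. Optimal mean estimation without a variance. COLT, 2022.
10. B. Delyon. Exponential inequalities for sums of weakly dependent variables. Electron. J. Probab., 2009.
11. J. Depersin, G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. Ann. Statist., 2022.
12. L. Devroye, M. Lerasle, G. Lugosi, R. Oliveira. Sub-Gaussian mean estimators. Ann. Statist., 2016.
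13. S. Gupta, S. Hopkins, E. Price. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. COLT, 2024.
14. Y. Kitamura, T. Otsu. Minimax estimation and testing for moment condition models via large deviations. Manuscript, 2005.
15. J. Lee, P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. arXiv:2011.08384.
16. K. Lee, H. Yang, S. Lim, S. Oh. Optimal algorithms for stochastic multi-armed bandits with heavy tailed rewards. NeurIPS, 2020.
17. G. Lugosi, S. Mendelson. Near-optimal mean estimators with respect to general norms. Probab. Theory Related Fields, 2019.
18. R. Oliveira, Z. Rico, P. Thompson. The optimization landscape of robust high-dimensional mean estimation. arXiv:2611.14966.
19. B. van Parys, B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.
20. A. Puhalskii, V. Spokoiny. On large-deviation efficiency in statistical inference. Bernoulli, 1998.
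21. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
22. Finite-sample bounds for mean estimation with an estimated scale. arXiv:2612.09049.

## Appendix A. The minimax radius: Proof of Theorem 3.1

### A.1 Lower bound

Take $\eta,\kappa_1,\dots,\kappa_J$ feasible for $K(E)$. Deleting atoms at the origin preserves both feasibility and the means, so assume there are none. Fix $0<\rho<\rho'<1$.

Multiply all masses by $\rho r$ and all positions by $(\rho r)^{-1/p}$. For small $r$, adding mass at the origin turns the results into probability measures $Q,P_1,\dots,P_J$. Then $P_j\in\mathcal L$ and $m(P_j)=(\rho r)^{1/q}m(\kappa_j)$.

Let $\Lambda_j=\sum_i\log\frac{dQ}{dP_j}(X_i)$. Under $Q$, a summand is $O(r)$ at the origin and $O(1)$ elsewhere, and the latter event has probability $O(r)$. Thus $\Lambda_j$ has variance $O(L)$. Its mean is $L(\rho\,\mathrm{KL}(\eta,\kappa_j)+O(r))$. By Chebyshev's inequality, $Q^n(\Lambda_j>\rho'L)\to0$.

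Suppose an estimator achieves radius $R$, and let $\mathcal E_j=\{\|\hat\mu-m(P_j)\|>R\}$. Then
$$Q^n(\mathcal E_j)\le e^{\rho'L}P_j^n(\mathcal E_j)+Q^n(\Lambda_j>\rho'L)\le\delta^{1-\rho'}+o(1).$$
Eventually some sample lies in none of the $\mathcal E_j$, so $R\ge(\rho r)^{1/q}\operatorname{rad}\{m(\kappa_j)\}_j$. Let $\rho\uparrow1$ and take the supremum over feasible families.

### A.2 Upper bound

Choose $u_1,\dots,u_d\in U$ with $\|x\|\le\sum_j|\langle u_j,x\rangle|$, using an Auerbach basis. Minkowski's inequality gives $\mathbb E\|X\|^p\le d^p$ on $\mathcal L$.

Fix $a\in(0,1)$. Call $x$ *small* if $\|x\|<ar^{-1/p}$, *large* if $\|x\|>r^{-1/p}/a$, and *medium* otherwise. We estimate the three contributions to the mean separately and add the estimates. Below, $O(\cdot)$ hides constants depending only on $p$ and $d$.

**Large points:** Estimate their contribution by $0$. The error is at most $d^pa^{p-1}r^{1/q}$.

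**Small points:** Use the empirical mean of $X\mathbf 1\{X\text{ small}\}$. Its projection on $u_j$ is bounded by $ar^{-1/p}$, and has second moment at most $(ar^{-1/p})^{2-p}$. By Bernstein's inequality, the error is $O(a^{1-p/2})r^{1/q}$, except with probability $2d\delta^2$.

**Medium points:** By compactness of the rescaled shell, there is a rounding map $x\mapsto x'$ with $\|x'-x\|\le a^p\|x\|$ that takes $N$ values, where $N$ does not depend on $r$. Let $\kappa_P$ be the sub-probability law of $X'$ on the event that $X$ is medium, and let $\hat\eta$ be its empirical counterpart. Rounding changes the medium contribution by at most $ad^pr^{1/q}$. By Minkowski's inequality, $M(\kappa_P)\le B:=(1+a^pd)^p$.

Let $\hat D$ be the divergence between the empirical and true laws on the $N+1$ cells formed by the $N$ values and the non-medium event. Then $\mathrm{KL}(\hat\eta,\kappa_P)\le\hat D$. By [3], for any law on $N+1$ points,
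$$\mathbb Ee^{\lambda n\hat D}\le(1-\lambda)^{-N}\qquad(0\le\lambda<1).$$
Fixing $\lambda>1/(1+a)$ shows that $\hat D\le(1+a)r$ except with probability $o(\delta)$, uniformly over $\mathcal L$.

On this event, $m(\kappa_P)$ belongs to the observable set
$$\{m(\kappa):\ \kappa\text{ supported on the }N\text{ values},\ M(\kappa)\le B,\ \mathrm{KL}(\hat\eta,\kappa)\le(1+a)r\}.$$
By (5), each finite subset has radius at most $K(E)B^{1/p}((1+a)r)^{1/q}$. Since closed balls are compact, the same bound holds for the whole set. Output a centre of this set, or $0$ if it is empty.

The total failure probability is $o(\delta)$. Adding the three errors and letting $a\downarrow0$ proves the upper bound. ∎

## Appendix B. Evaluating the lower bound: Proof of Theorem 3.2

We will use that, in $\ell_\sigma^d$ with $1\le\sigma<\infty$,
$$\operatorname{rad}\{e_1,\dots,e_d\}\ge1-2d^{-1/\sigma}.\tag{7}$$
Indeed, the radius is at most $1$, so an optimal centre has norm at most $2$. One of its coordinates is therefore at most $2d^{-1/\sigma}$.

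### B.1 The line

The functions $g_\pm(x)=1\pm sx+c_p|sx|^p$ are positive and satisfy $g_+g_-\ge1$. For a feasible family, apply (2) to $(\kappa_1,g_-)$ and to $(\kappa_2,g_+)$, and add. This gives
$$s\,(m(\kappa_1)-m(\kappa_2))\le2+2c_ps^p.$$
By (4), $K(\mathbb R)\le\Phi(c_p)$.

Conversely, take $\eta=\frac12(\delta_S+\delta_{-S})$ and $\kappa_\pm=\frac12(e^{\pm\theta}\delta_S+e^{\mp\theta}\delta_{-S})$. The means are $\pm S^2$, the divergences are $D=H-1$, and the moments are $B=HS^p$. By (3), $S^2=D+c_pB$. Now (4) and (5) give $K(\mathbb R)\ge\Phi(c_p)$. Placing these measures along a unit vector gives the same bound in any $E$.

### B.2 The space $\ell_q^d$

Fix $0<c<C_p$. For finitely supported $\eta,\kappa$ on $\mathbb R$ with finite divergence, let
$$I=m(\eta)-m(\kappa)-\mathrm{KL}(\eta,\kappa).$$
Consider the points $(x,y)$ such that $x\le I-cM(\kappa)$ and $y\le I-cM(\eta)$ for some pair. They form a convex cone, because KL is homogeneous and subadditive and $M$ is linear on the line.

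Suppose this cone misses the open positive quadrant. Separation gives $\alpha',\beta'\ge0$ with $\alpha'+\beta'=c$, such that every pair satisfies
$$I\le\alpha'M(\kappa)+\beta'M(\eta).$$
For $\kappa=\delta_t$ and $\eta=e^{t-\beta'|t|^p}\delta_t$, this reads $e^{t-\beta'|t|^p}\le1+t+\alpha'|t|^p$. As $t$ is arbitrary, it contradicts $c<C_p$.

Hence some pair $(\eta_0,\kappa_0)$ satisfies
$$\Delta:=m(\eta_0)-m(\kappa_0)>D+cB,$$
where $D=\mathrm{KL}(\eta_0,\kappa_0)$ and $B=\max\{M(\eta_0),M(\kappa_0)\}$. Both $D$ and $B$ are positive, since $\Delta>0$.

On $\mathbb R^d$, let $\eta$ be the sum of $d$ copies of $\eta_0$, one on each axis. Obtain $\kappa_j$ by replacing the $j$-th copy with $\kappa_0$. Then $\mathrm{KL}(\eta,\kappa_j)\le D$ and $m(\kappa_j)=m(\eta)-\Delta e_j$. The dual of $\ell_q^d$ is $\ell_p^d$, so for $u\in U$,
$$\int|\langle u,x\rangle|^p\,d\kappa_j\le B\sum_i|u_i|^p\le B.$$
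By (4), (5) and (7), $K(\ell_q^d)\ge(1-2d^{-1/q})\Phi(c)$. Let $c\uparrow C_p$.

### B.3 Euclidean space

**Reduction:** Let $T$ be a finitely supported random variable with mean zero, and let $f=f(T)>0$. Let $\eta$ be the joint law of $d$ independent copies of $T$, and put $d\kappa_j=f(x_j)\,d\eta$. Then
$$m(\kappa_j)=\mathbb E[Tf]\,e_j,\qquad\mathrm{KL}(\eta,\kappa_j)=\mathbb E[f-1-\log f].$$
For a unit vector $u$, condition on $x_j$ and apply Jensen's inequality, with $z=1-u_j^2$. This gives $M(\kappa_j)\le\max_{z\in[0,1]}W(z)$, where
$$W(z)=\mathbb E\Big[f\cdot\big((1-z)T^2+z\,\mathbb ET^2\big)^{p/2}\Big].$$
By (4), (5) and (7), it suffices to find $T$ and $f$ such that
$$G(z):=\mathbb E[Tf-f+1+\log f]-c_pW(z)>0\quad\text{for all }z\in[0,1].\tag{8}$$

**Construction:** For $a\in\mathbb R$, $f_0>0$ and small $\omega>0$, take the following law.

| Value of $T$ | Probability | Value of $f$ |
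|---|---|---|
| $S(1+a\omega)$ | $(1-\omega)(1-a\omega)/2$ | $e^{\theta}$ |
| $-S(1-a\omega)$ | $(1-\omega)(1+a\omega)/2$ | $e^{-\theta}$ |
| $0$ | $\omega$ | $f_0$ |

Here $\mathbb ET=0$ and $\mathbb ET^2=S^2(1-\omega)(1-a^2\omega^2)$. View $G(z)$ as one expectation over the three atoms. At $\omega=0$, (3) shows that the integrand takes the values $\theta$, $-\theta$ and
$$\varphi(z)=1+\log f_0-f_0\big(1+(H-1)z^{p/2}\big).$$
So $G\equiv0$ at $\omega=0$. The derivative in $\omega$ at $0$ has three parts:

- the probabilities contribute $-a\theta+\varphi(z)$;
- the term $Tf$ contributes $aHS$;
- the moment term contributes $-a(1-z)S^3/H+zS^2/2$, because $c_pS^p\,p/2=S^2/(2H)$.

Put $z_0=(\theta H/S-1)/S^2$. It lies in $(0,1)$, since $1<\theta H/S<H^2$. Adding the three parts gives, uniformly in $z\in[0,1]$,
$$G(z)=\omega\Big[\frac{aS^3}{H}(z-z_0)+\frac{zS^2}{2}+\varphi(z)\Big]+O(\omega^2).$$

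Choose $f_0=1/(1+(H-1)z_0^{p/2})$. The bracket is convex in $z$, and we choose $a$ so that its derivative vanishes at $z_0$. Its minimum is then
$$y-\log\big(1+(H-1)z_0^{p/2}\big),\qquad y:=z_0S^2/2.\tag{9}$$
If (9) is positive, then (8) holds for small $\omega$.

**Positivity of (9):** Comparing power series gives $3S<\theta(2+H)$. Therefore
$$y>\frac{H-1}{H+2},\qquad \log\frac1{z_0}<2\ell+\log\frac{2(H+2)}{H+1},\qquad\text{where }\ell=\log\frac{H+1}{2}.$$
By (3), $(H-1)z_0^{p/2}=y\,e^{-\ell}z_0^{-(H-1)/(2H)}$. Since $e^y-1\ge ye^{y/2}$, it is enough to show that $\frac{H-1}{H}\log\frac1{z_0}<2\ell+y$. By the preceding display, this follows from
$$\log\frac{2(H+2)}{H+1}\le\frac{2\ell}{H-1}+\frac{H}{H+2}.\tag{10}$$

The left side of (10) is at most $\log2+1/(H+1)$. Using $\ell\ge2(H-1)/(H+3)$, the right side is at least
$$1+\frac{2(H+1)}{(H+2)(H+3)}\ge1+\frac{2}{3(H+1)}.$$
Since $1/(3(H+1))\le1/6<1-\log2$, inequality (10) holds. ∎

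## Appendix C. Theoretical guarantees for the algorithm

### C.1 Dual formulation: Proof of Proposition 4.1

The vectors $(A(X_i))_{i\le n}$ form the convex hull of a compact subset of $\mathbb R^n$, so $\hat A$ exists. Put $a_i=\hat A(X_i)$ and $w_i=1/(1+a_i)$. First-order optimality gives
$$\beta s^p\sum_iw_i|\langle u,X_i\rangle|^p\le\sum_iw_ia_i\qquad\text{for all }u\in U.\tag{11}$$
At any $w'$, the objective in (6) is at least
$$\frac1n\sum_i\big(w_i'(1+a_i)-1-\log w_i'\big).$$
This lower bound is uniquely minimized at $w'=w$, and by (11) it equals the objective there. Hence $\hat w=w$.

Now let $t_i=s\langle v,X_i\rangle$ and $y_i=t_i-\beta|t_i|^p$. By (11),
$$ns\langle v,\hat\mu\rangle=\sum_iw_it_i\le\sum_iw_i(y_i+a_i).$$
By (1), $e^{y_i}\le h(t_i)$. It remains to check that $w(y+a)\le\log(e^y+\min\{a,3\})$ whenever $a\ge0$ and $w=1/(1+a)$.

For $a\le3$, concavity of the logarithm gives
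$$\log(e^y+a)=\log(1+a)+\log(we^y+1-w)\ge wa+wy.$$
For $a>3$, we have $w(y+a)=wy+(1-w)\le\max\{y,1\}\le\log(e^y+3)$. ∎

### C.2 The mixture: Proof of Proposition 4.3

The claim is trivial if $P=\delta_0$. Otherwise, restrict all linear functionals to the span of the support of $P$. This can only reduce $d$, so we may assume that the span is $E$. Below, $X\sim P$ is independent of everything else.

**The prior:** Let $\psi(t)=\sqrt{1+t^2}-1$. Treating $|t|\le2$ and $|t|>2$ separately shows that $1-\cos t\le2\psi(t)$. Define
$$\Psi(g)=s^{-p}\,\mathbb E\psi(\langle g,X\rangle),\qquad\mathcal W=\{g:\Psi(g)\le1\}.$$
The function $\Psi$ is finite, even and convex, and it vanishes only at $0$. So $\mathcal W$ is the unit ball of a norm $|\cdot|_{\mathcal W}$, and convexity gives $|g|_{\mathcal W}\le1+\Psi(g)$.

Let $\pi$ have density proportional to $e^{-d|g|_{\mathcal W}}$. Its normalizing constant is $\operatorname{vol}(\mathcal W)\,d!/d^d\le\operatorname{vol}(\mathcal W)$. This prior depends on $P$, but not on the sample.

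**A random frequency for each dual variable:** Write $A(x)=\beta s^p\sum_l\gamma_l|\langle u_l,x\rangle|^p$, with convex weights $\gamma_l$. Note that $\mathbb EA(X)\le\beta s^p$. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent symmetric stable variables with characteristic function $e^{-|t|^p}$. Set
$$G_0=s\sum_l(\xi\beta\gamma_l)^{1/p}\zeta_lu_l .$$
Then $\langle G_0,x\rangle$ has the law of $(\xi A(x))^{1/p}\zeta$. Let $G_1$ be independent and uniform on $\rho\mathcal W$, where $\rho=\xi^2\beta/2\le1$. Denote the law of $G=G_0+G_1$ by $\nu_A$.

The stable tail bound $\mathbb P(|\zeta|>t)\le b_0t^{-p}$ gives, for all $c>0$,
$$\mathbb E\psi(c\zeta)\le b_0c^p\int_0^\infty\min\{t,1\}\,t^{-p}\,dt=:b_1c^p.$$
The integral is finite because $1<p<2$. Hence $\mathbb E\Psi(G_0)\le b_1\xi\beta$. Conditioning on $G_0$ and using convexity of the divergence,
$$\mathrm{KL}(\nu_A,\pi)\le d\log\frac1\rho+d\big(\mathbb E|G_0|_{\mathcal W}+1\big)\le b_2\,d\log\frac2\xi,\tag{12}$$
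where $b_2$ depends only on $p$.

**Bounded features:** Let $\phi_g(x)=(1-\cos\langle g,x\rangle)/\xi\in[0,2/\xi]$, and let $\bar a(x)=\mathbb E\phi_G(x)$. With $\chi(x)=\mathbb E\cos\langle G_1,x\rangle\le1$,
$$\xi\,\bar a(x)=\big(1-e^{-\xi A(x)}\big)+e^{-\xi A(x)}\big(1-\chi(x)\big).$$
Convexity gives $\Psi(G_1)\le\rho$, so $\mathbb E(1-\chi(X))\le2\rho s^p$. Since $t/(1+t)\le1-e^{-t}\le t$ for $t\ge0$, we obtain
$$(1+3\xi)\,\bar a(x)\ge\min\{A(x),3\},\qquad\mathbb E\bar a(X)\le(1+\xi)\beta s^p.\tag{13}$$

Let $k=\lceil50/(\xi^2h_0)\rceil$. For $\mathbf g=(g_1,\dots,g_k)$, define
$$F_{\mathbf g}(x)=h(s\langle v,x\rangle)+\frac{1+4\xi}{k}\sum_{l=1}^k\phi_{g_l}(x)\ \ge h_0 .$$
Fix $x$, draw $\mathbf g\sim\nu_A^{\otimes k}$, and write $F=F_{\mathbf g}(x)$. Its mean is $\bar F=h(s\langle v,x\rangle)+(1+4\xi)\bar a(x)$. Its variance is at most $50\,\bar a(x)/(\xi k)\le\xi h_0\bar a(x)$. Also,
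$$\log\frac F{\bar F}\ge1-\frac{\bar F}F=\frac{F-\bar F}{\bar F}-\frac{(F-\bar F)^2}{F\bar F}.$$
Taking expectations and using (13),
$$\mathbb E_{\mathbf g}\log F_{\mathbf g}(x)\ge\log\bar F-\frac{\xi\bar a(x)}{\bar F}\ge\log\big(\bar F-\xi\bar a(x)\big)\ge\log\big(h(s\langle v,x\rangle)+\min\{A(x),3\}\big).\tag{14}$$
Since $(1+4\xi)(1+\xi)\le1+9\xi$, the second part of (13) gives
$$\mathbb E_{\mathbf g}\mathbb E_XF_{\mathbf g}(X)-1\le s\langle v,m(P)\rangle+(1+9\xi)C_ps^p.\tag{15}$$

**Mixing:** For each fixed $\mathbf g$, the product
$$Z_n(\mathbf g)=\prod_{i=1}^n\Big(F_{\mathbf g}(X_i)\,e^{1-\mathbb E_XF_{\mathbf g}(X)}\Big)$$
has mean at most $1$, because $te^{1-t}\le1$. By Markov's inequality, $\int Z_n\,d\pi^{\otimes k}\le1/\delta$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan inequality gives, for all $A\in\mathcal A$ at once,
$$\int\log Z_n\,d\nu_A^{\otimes k}\le\log\frac1\delta+k\,\mathrm{KL}(\nu_A,\pi).$$
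Substituting (12), (14) and (15) proves the proposition. ∎
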